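\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\title{On the complexity of block Kaczmarz projections\\ and multiterm matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A step of the global randomized block Kaczmarz method for $AXB=C$ projects onto the equations indexed by one rectangle of entries of $C$. It costs $O(n^3)$ operations for matrices of order $n$. We classify the other shapes that such a step could use. If the set of equations avoids four explicit $3\times3$ patterns, a direct algorithm computes the projection in $O(n^3)$ operations, with singular value decompositions counted at cubic cost. For every fixed block pattern that contains one of the four, the projection has the same worst-case complexity exponent as a general three-term matrix equation. Exponents refer to algorithms whose cost is polylogarithmic in the conditioning and the accuracy. We also prove that three-term equations are universal. Over any field, every square linear system with at most $z$ unknowns and nonzero coefficients reduces to one equation $AXB+X-SXS^T=C$ of order $z^{1/2+o(1)}$, where $B$ and $S$ are fixed $0/1$ matrices. Over the reals the reduction preserves polynomial conditioning. Hence three-term equations, projections onto three blocks, and Tikhonov regularization of $AXB=C$ with a row and a column penalty all have exponent at least $4$, unless general sparse systems have exponent less than $2$. A cubic method for any of them would solve sparse systems with exponent $3/2$.
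\end{abstract}

\noindent\textbf{Key words.} Matrix equations, block Kaczmarz method, Kronecker product, sparse linear systems, fine-grained complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F45, 65Y20, 68Q17

\section{Introduction}
Consider the linear matrix equation
\begin{equation}\label{eq:axb}
AXB=C,
\end{equation}
in which all matrices are real and have at most $n$ rows and columns. Its Kronecker form has up to $n^2$ unknowns, and matrix-oriented methods are designed to cost less than a general solver applied to that form. Niu and Zheng \cite{NZ} introduced the global randomized block Kaczmarz (GRBK) method. It draws index sets $I,J$ and replaces the current iterate $X_0$ by
\[
X_0+A_{I,:}^\dag\,(C_{I,J}-A_{I,:}X_0B_{:,J})\,B_{:,J}^\dag ,
\]
the nearest matrix that satisfies the equations in the rectangle $I\times J$. This enforces up to $n^2$ scalar equations at a cost of $O(n^3)$. To use several projections in one step, they average them. Later methods \cite{Bao,Wang} keep the product form of the sketch.

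For a system of equations in a vector unknown, a block may be any set of equations. The corresponding step for \eqref{eq:axb} is
\begin{equation}\label{eq:proj}
\min_X\|X-X_0\|_F\quad\text{subject to}\quad (AXB)_{ij}=C_{ij},\quad (i,j)\in\Omega,
\end{equation}
where the constraints are assumed to be consistent. Two rectangles can be handled by matrix factorizations \cite{LiaoLei}. We ask for which sets $\Omega$ the cost of \eqref{eq:proj} remains cubic.

This question leads to an older one, about the multiterm equation
\begin{equation}\label{eq:multi}
A_1XB_1+\cdots+A_qXB_q=C .
\end{equation}
For $q=2$, nonsingular equations are solved in $O(n^3)$ operations by the Bartels--Stewart method and its extensions \cite{BS,Gardiner}. For $q\ge3$ there are many iterative methods, surveyed in \cite{Sim16,Sim26}, but the existence of a cubic direct method is an open question; see \cite[Section 1]{Voet}. The usual explanation is that three matrices cannot in general be triangularized simultaneously. That excludes only one technique.

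We answer both questions relative to the complexity of general sparse linear systems. A system with at most $z$ unknowns and nonzero coefficients can be solved in about $z^2$ arithmetic operations by conjugate gradients \cite{HS} or by Wiedemann's method \cite{Wiedemann}. Kelner \cite{Kelner} recently obtained this bound in bit operations, up to logarithmic factors. To our knowledge no smaller exponent is known, and Bafna and Vyas \cite[Conjecture 2]{BV} conjecture that quadratic time is necessary for the rank of a sparse matrix.

The closest earlier hardness results are those of Kyng and Zhang \cite{KZ} and Augenstein \cite{Aug}, who show that certain classes of structured sparse systems are as hard as general ones. For \eqref{eq:multi} a different kind of reduction is needed. Using a sparse matrix of order $N$ as one coefficient gives $n=N$, which says nothing against a cubic method. The $N$ unknowns have to be spread over a matrix of order about $\sqrt N$, on which the coefficients act only by combining whole rows and whole columns.

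\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\F$ is an arbitrary field. The pseudoinverse of $A$ is $A^\dag$, its number of nonzero entries is $\nnz(A)$, and $D\circ X$ is the entrywise (Hadamard) product. The matrix $(A;B)$ is $A$ stacked above $B$. The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Linear maps on matrices are written in calligraphic letters. Their norms, transposes and pseudoinverses refer to the Frobenius inner product. A set $\Omega$ of index pairs is identified with its $0/1$ matrix. A \emph{block shift} is a matrix with identity blocks on the first block subdiagonal and zeros elsewhere.

\subsection{Schur complements and the model of computation}\label{sec:model}
We say that a square matrix $K$ \emph{extends} $M$ if, after reordering coordinates,
\[
K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},\qquad \det K_{22}=1,\qquad M=K_{11}-K_{12}K_{22}^{-1}K_{21}.
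\]
Then $\det K=\det M$, and $(x;y)\mapsto x$ is a bijection from the solutions of $K(x;y)=(f;0)$ to the solutions of $Mx=f$. If the matrices are real and $M$ is nonsingular, the block inverse formula gives
\begin{equation}\label{eq:schur}
\|K^{-1}\|_2\le\|K_{22}^{-1}\|_2+\bigl(1+\|K\|_2\|K_{22}^{-1}\|_2\bigr)^2\|M^{-1}\|_2 .
\end{equation}

Each real problem in this paper asks for
\begin{equation}\label{eq:general}
X_0+\cM^\dag\bigl(C-\cM(X_0)\bigr),
\end{equation}
the least-squares solution of $\cM(X)=C$ nearest to $X_0$, for some linear map $\cM$. For $\Lambda\ge2$, an instance is \emph{$\Lambda$-bounded} if all input entries have absolute value at most $\Lambda$ and $\|\cM^\dag\|\le\Lambda$. A solver is given $\Lambda$ and must return \eqref{eq:general} with error at most $1/\Lambda$ in the Frobenius norm.

The \emph{exponent} of a matrix problem is the infimum of the numbers $c$ for which some solver uses $O(n^c\log^{O(1)}(n\Lambda))$ operations on every $\Lambda$-bounded instance of order at most $n$. Arithmetic and index operations have unit cost. We write $\sigma$ for the exponent of nonsingular systems $Mx=f$, $M\in\R^{N\times N}$, defined in the same way with $z=N+\nnz(M)$ in place of $n$. Thus $1\le\sigma\le2$. We write $\omega$ for the exponent of real matrix multiplication. Each reduction below calls a solver once, so the results also hold for randomized solvers.

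A quantity is \emph{moderate} if its norm is at most $(n\Lambda)^{O(1)}$, or $(z\Lambda)^{O(1)}$ when the input is a sparse system. All such bounds below can be made explicit, so an algorithm may use them to choose its parameters.

\subsection{Contributions}
The answer for \eqref{eq:proj} depends on the four patterns
\begin{equation}\label{eq:patterns}
\Theta_3=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix},\quad
\Theta_4=\begin{pmatrix}1&1&0\\1&0&0\\0&0&1\end{pmatrix},\quad
\Theta_5=\begin{pmatrix}0&0&1\\0&1&1\\1&1&0\end{pmatrix},\quad
\Theta_6=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.
\end{equation}
A $0/1$ matrix \emph{contains} a pattern if three of its rows and three of its columns, suitably ordered, form that pattern. We prove the following.
\begin{itemize}
\item If $\Omega$ contains none of the four patterns, then \eqref{eq:proj} has a cubic direct solver based on singular value decompositions (Theorem~\ref{thm:easy}).
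\item Over any field, a square system $Mx=f$ with $N+\nnz(M)\le z$ reduces to one equation
\begin{equation}\label{eq:three}
AXB+X-SXS^T=C
\end{equation}
of order $\sqrt z\,2^{O(\sqrt{\log z})}$, where $S$ is a block shift and $B$ is a fixed $0/1$ matrix. The determinant is preserved, and so is polynomial conditioning over $\R$ (Theorem~\ref{thm:universal}).
\item The projection for any fixed block pattern containing one of \eqref{eq:patterns}, the equation \eqref{eq:multi} for any fixed $q\ge3$, and Tikhonov regularization of \eqref{eq:axb} with two penalties all have the same exponent $\tau$, and
\[
2\sigma\le\tau\le\omega\sigma
\]
(Theorem~\ref{thm:equiv}).
\end{itemize}
These statements are unconditional. The consequence $\tau\ge4$ requires the hypothesis $\sigma=2$.

\subsection{Outline}
Section~\ref{sec:easy} gives the direct algorithm. Section~\ref{sec:universal} reduces sparse systems to \eqref{eq:three}. Section~\ref{sec:hard} reduces \eqref{eq:three} to the four patterns, proves the converse reductions, and completes the classification. Section~\ref{sec:conclusion} discusses the scope of the results.

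\section{The direct projection algorithm}\label{sec:easy}
We start with two rectangles. The use of canonical angles for a pair of matrix equations is known \cite{LiaoLei}; we include the short argument that we need.

\begin{lemma}\label{lem:two}
The projection of $X_0$ onto the solution set of two consistent equations $A_iXB_i=C_i$, $i=1,2$, of order at most $n$ can be computed with six singular value decompositions (SVDs) and $O(n^3)$ further operations.
\end{lemma}
\begin{proof}
Write $X=X_0+E$. SVDs of $A_i$ and $B_i$ bring the equations to the form $U_i^TEV_i=R_i$, where $U_i,V_i$ have orthonormal columns $u_{ia},v_{ic}$. After SVDs of $U_1^TU_2$ and $V_1^TV_2$ and the corresponding rotations, these two matrices are rectangular diagonal.

The solution of least norm is $E=U_1Y_1V_1^T+U_2Y_2V_2^T$, where $(Y_1,Y_2)$ is any solution of the Gram system of the matrices $u_{ia}v_{ic}^T$ with right-hand side $(R_1,R_2)$. Two of these matrices are orthogonal unless they have the same pair $(a,c)$. So the Gram system splits into $O(n^2)$ consistent systems of order at most two.
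\end{proof}

Next we describe the sets that avoid \eqref{eq:patterns}.

\begin{lemma}\label{lem:structure}
Suppose that $\Omega$ contains none of the patterns \eqref{eq:patterns}, and delete its zero columns. Then its rows and columns can be partitioned into sets $I_1,\dots,I_\nu$ and $J_1,\dots,J_\nu$, some possibly empty, such that $\Omega\cap(I_k\times J_\ell)$ is all of $I_k\times J_\ell$ for $k<\ell$, is empty for $k>\ell$, and is a union of at most two rectangles for $k=\ell$. The partitions can be found in $O(n^3)$ operations.
\end{lemma}
\begin{proof}
Order the distinct supports of the rows of $\Omega$ by inclusion. We claim that each is incomparable with at most one other. Suppose instead that $R_3$ is incomparable with two distinct supports $R_1,R_2$. We restrict all columns to three rows having these supports.

First let $R_1,R_2$ be comparable, say $R_1\subset R_2$. Choose columns in $R_1\setminus R_3$, in $R_2\setminus R_1$ and in $R_3\setminus R_2$. They are $(1;1;0)$, $(0;1;*)$ and $(0;0;1)$. Up to order they form $\Theta_4$ if $*=0$ and $\Theta_5$ if $*=1$.

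Now let the three supports be pairwise incomparable, and regard each column as a subset of $[3]$. For all $i\ne j$, at least one of $\{i\}$ and $[3]\setminus\{j\}$ occurs as a column. Since $\Theta_3$ and $\Theta_6$ are excluded, some $\{i\}$ and some $[3]\setminus\{j\}$ do not occur. This forces $i=j$, say $i=j=1$. Then $\{1,2\}$, $\{2\}$ and $\{3\}$ all occur, and they form $\Theta_4$. This proves the claim.

A support comparable with both members of an incomparable pair contains both or is contained in both. Hence the supports fall into levels $1,\dots,\nu$, each consisting of one support or an incomparable pair, such that every support contains all supports of later levels. Let $I_k$ be the set of rows whose support is in level $k$. Let $J_\ell$ be the set of columns that lie in a support of level $\ell$ and in no support of a later level. These sets have the stated properties. Comparing all pairs of supports costs $O(n^3)$.
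\end{proof}

Apply Gram--Schmidt orthogonalization to the rows of $A$ in the order $I_1,\dots,I_\nu$, and to the columns of $B$ in the order $J_\nu,\dots,J_1$. Discard dependent vectors, and complete the results to orthogonal matrices $Q_A$ and $Q_B$. Replace $A,B,X,X_0$ by $AQ_A$, $Q_B^TB$, $Q_A^TXQ_B$, $Q_A^TX_0Q_B$. In the induced block partitions,
\begin{equation}\label{eq:triangular}
(AXB)_{k\ell}=\sum_{k'\le k}\ \sum_{\ell'\ge\ell}A_{kk'}X_{k'\ell'}B_{\ell'\ell},
\end{equation}
where $A_{kk}$ has full column rank and $B_{\ell\ell}$ has full row rank. The rows and columns of $X$ that belong to the completing vectors do not occur in \eqref{eq:triangular}. This leads to Algorithm~\ref{alg:stair}.

\begin{algorithm}[ht]
\caption{Direct projection}\label{alg:stair}
\textbf{Input:} $A,B,C,X_0$, and a set $\Omega$ that contains none of \eqref{eq:patterns}.\\
\textbf{Output:} The solution of \eqref{eq:proj}.
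\begin{algorithmic}[1]
\State Find the partitions of Lemma~\ref{lem:structure}, pass to the coordinates of \eqref{eq:triangular}, and set $X=X_0$.
\For{$k=1,\dots,\nu$}
\State For $\ell=\nu,\dots,k+1$, solve $(AXB)_{k\ell}=C_{k\ell}$ for $X_{k\ell}$.
\State Project $X_{kk}$ onto the equations indexed by $\Omega\cap(I_k\times J_k)$, using Lemma~\ref{lem:two}.
\EndFor
\State Return $Q_AXQ_B^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:easy}
If the constraints in \eqref{eq:proj} are consistent and $\Omega$ contains none of the patterns \eqref{eq:patterns}, then Algorithm~\ref{alg:stair} solves \eqref{eq:proj}. It uses $O(n^3)$ operations when an SVD of order $p$ is counted as $O(p^3)$ operations.
\end{theorem}
\begin{proof}
For $k<\ell$, the sum \eqref{eq:triangular} involves only blocks of $X$ strictly above the diagonal. By the rank conditions and induction, the constraints with $k<\ell$ determine these blocks uniquely, and line 3 computes them. For $k=\ell$, the only other block in \eqref{eq:triangular} is $X_{kk}$. No constraint involves any remaining block. Thus the feasible set is a Cartesian product over the blocks of $X$, and it suffices to project each $X_{kk}$ separately, as line 4 does.

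The changes of coordinates and the one-sided inverses of all $A_{kk}$ and $B_{\ell\ell}$ cost $O(n^3)$. For a given $k$, the sums $\sum_{k'<k}A_{kk'}X_{k'\ell'}$ for all $\ell'$ cost $O(|I_k|n^2)$. The block substitution with $B$ and the right-hand sides for line 4 have the same cost. Line 4 is a problem of order at most $|I_k|+|J_k|$, and these orders sum to at most $2n$.
\end{proof}

\begin{remark}
The bound does not depend on the number $\nu$ of levels. A triangular set $\Omega$, for example, is covered, although it is not a union of fewer than $n$ rectangles.
\end{remark}

\section{The reduction of sparse systems to three-term equations}\label{sec:universal}
In this section we work over an arbitrary field $\F$; statements about norms refer to $\F=\R$. A \emph{term} is a map $X\mapsto AXB$. A \emph{program} with $s$ steps and $k\ge s$ terms takes an $h\times h$ matrix $X_0$ and forms
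\begin{equation}\label{eq:program}
X_v=\sum_{e\in[k]:\ v(e)=v}A_eX_{u(e)}B_e,\qquad v=1,\dots,s,
\end{equation}
where $0\le u(e)<v(e)\le s$. It computes the map $X_0\mapsto X_s$. For $u\le v$, the \emph{transfer map} $\Phi_{vu}$ sends a perturbation added to $X_u$ to the resulting change in $X_v$.

We show that a sparse linear map on the entries of a matrix is computed by a program with very few terms. We then turn the program into an equation of the form \eqref{eq:three}.

\subsection{Programs for Hadamard products}
Written as a single sum of terms, the map $X\mapsto D\circ X$ needs $\operatorname{rank}(D)$ of them. The main point of the construction is that a composition of sums needs far fewer. Fix an integer $r\ge1$ and put
\begin{equation}\label{eq:parameters}
b=2^r,\qquad m=b^r=2^{r^2},\qquad h=(2b)^r\,rb^2=r\,2^{3r}m .
\end{equation}
Let $\overline X$ denote the leading $m\times m$ block of an $h\times h$ matrix $X$.

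\begin{lemma}\label{lem:hadamard}
For every $D\in\F^{m\times m}$, the map $X\mapsto\diag(D\circ\overline X,0)$ on $\F^{h\times h}$ is a composition of $2r+3$ maps, each a sum of at most $b$ terms. One of them is $X\mapsto H_DX$. Each row and column of $H_D$ has at most $m$ nonzero entries, all of which are entries of $D$. The other maps have norm at most one, and their coefficients are $0/1$ matrices independent of $D$.
\end{lemma}
\begin{proof}
Let $Q=\{0,\dots,b-1\}^r$. Index the rows and columns by the pairs
\[
(i,\theta)\in\{0,\dots,2b-1\}^r\times\mathbb Z/(rb^2),
\]
listing first the $m$ pairs $(i,0)$ with $i\in Q$. Write $e(i,\theta)$ for the unit vectors, and set $e(i,\theta)=0$ if $i$ has a negative coordinate. Let $\epsilon_a$ be the $a$th unit vector of $\mathbb Z^r$. For $a\in[r]$ and $0\le y<b$, define
\begin{align*}
U_{a,y}\,e(i,\theta)&=e(i,\ \theta+2i_ay),\\
V_{a,y}\,e(i,\theta)&=e(i-y\epsilon_a,\ \theta-2i_ay+y^2),\\
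H_D\,e(i,\theta)&=\sum_{g\in Q}D_{ig}\,e(i+g,\ \theta+|g|^2)\quad\text{if }i\in Q,
\end{align*}
and $H_De(i,\theta)=0$ if $i\notin Q$. Here $|g|^2=g\cdot g$. Within a row or a column of $H_D$, each $g$ accounts for at most one entry.

Let $\Pi_{a,y}$ be the diagonal $0/1$ matrix that selects the indices $(j,0)$ with $j\in Q$ and $j_a=y$. Put
\[
\mathcal U_a(X)=\sum_{y=0}^{b-1}U_{a,y}X\Pi_{a,y},\qquad
\mathcal V_a(X)=\sum_{y=0}^{b-1}V_{a,y}X\Pi_{a,y},
\]
and let $\mathcal H(X)=H_DX$ and $\mathcal E(X)=\diag(\overline X,0)$. The map $\mathcal E$ is one term. The maps $\mathcal U_a,\mathcal V_a,\mathcal E$ move some entries injectively and delete the others, so their norms are at most one.

Consider $\mathcal E\,\mathcal V_r\cdots\mathcal V_1\,\mathcal H\,\mathcal U_r\cdots\mathcal U_1\,\mathcal E$. Every factor acts on each column separately. Let $i,j\in Q$. In column $(j,0)$, the maps $\mathcal U_a$, then $\mathcal H$, then the maps $\mathcal V_a$ give
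\begin{align*}
e(i,0)&\longmapsto e(i,\ 2i\cdot j)
\longmapsto\sum_{g\in Q}D_{ig}\,e(i+g,\ 2i\cdot j+|g|^2)\\
&\longmapsto\sum_{g\in Q}D_{ig}\,e(i+g-j,\ |g-j|^2),
\end{align*}
because $2i\cdot j+|g|^2-2(i+g)\cdot j+|j|^2=|g-j|^2$. Since $0\le|g-j|^2<rb^2$, the second index is zero only for $g=j$. The last factor $\mathcal E$ therefore leaves exactly $D_{ij}\,e(i,0)$.
\end{proof}

\begin{remark}
The matrix $H_D$ cannot depend on the column index $j$, so it tries every candidate $g$. The other maps discard the wrong candidates by computing $|g-j|^2$. This use of squared distances between digit vectors comes from Behrend \cite{Behrend} and from Ruzsa and Szemer\'edi \cite{RS}. The underlying principle, that one matrix product contains nearly quadratically many independent scalar products, goes back to Strassen \cite{Strassen}. Lemma~\ref{lem:hadamard} also carries out the encoding and the decoding with few terms, which allows such maps to be composed.
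\end{remark}

\subsection{Factorization of sparse matrices}
Index the coordinates of $\F^{2^d}$ by $0,\dots,2^d-1$, and let $F_a$ be the permutation matrix that flips bit $a$ of the index. A \emph{stage} on bit $a$ is a matrix $\Delta_0+\Delta_1F_a$ with $\Delta_0,\Delta_1$ diagonal. The transpose of a stage is a stage.

We use the Bene\v s network \cite{Benes,Waksman}: every permutation matrix of order $2^d$ is a product of $2d-1$ permutation matrices that are stages on the bits $0,1,\dots,d-1,\dots,1,0$, and these can be found in $O(d2^d)$ operations. The following consequence is essentially known \cite{Dao}. We prove it because we need bounds on the partial products.

\begin{lemma}\label{lem:routing}
Let $W\in\F^{2^d\times2^d}$ with $\nnz(W)\le2^{d-1}$. In $O(d2^d)$ operations, $W$ can be written as a product of at most $8d$ stages whose entries are $0$, $1$ or entries of $W$. The sequence of bits depends only on $d$. If $\mu\ge1$ and $|W_{ij}|\le\mu$ for all $i,j$, then every product of consecutive stages has norm at most $2^d\mu$.
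\end{lemma}
\begin{proof}
List the nonzero entries as $w_e=W_{i(e)j(e)}$. For each nonzero column, round its number of nonzero entries up to a power of two. Lay out intervals of these lengths consecutively from $0$, longest first. Their total length is at most $2^d$, and each interval starts at a multiple of its length.

For $a=0,\dots,d-1$, apply the following stage. A position $p$ copies the value at $p-2^a$ if it lies in an interval longer than $2^a$ and its bit $a$ is one. Every other position keeps its value. By induction on $a$, the product $\Gamma$ of these stages copies the first value of each interval to the whole interval. Let $P$ be a permutation matrix that moves the index of each nonzero column to the start of its interval. Assign distinct positions $p(e)$ to the entries, each in the interval of column $j(e)$. Then $(\Gamma Px)_{p(e)}=x_{j(e)}$ for all $x$.

The same construction for rows gives $(\Gamma'P'y)_{p'(e)}=y_{i(e)}$. Let $\Delta$ be diagonal, with $w_e$ at position $p(e)$ and zeros elsewhere. Let the permutation matrix $P''$ move each $p(e)$ to $p'(e)$. Then
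\[
W=(\Gamma'P')^TP''\Delta\,\Gamma P,
\]
since both sides define the bilinear form $\sum_ew_ey_{i(e)}x_{j(e)}$. This product has $3(2d-1)+2d+1\le8d$ stages.

A product of consecutive stages of $\Gamma$ or of $\Gamma'$ is a $0/1$ matrix with a single one in each row, so its norm is at most $2^{d/2}$. Also $\|\Delta\|_2\le\mu$, and all other stages are permutation matrices. The norm bound follows.
\end{proof}

\subsection{From programs to three-term equations}
The next lemma is a two-sided version of the standard conversion of a branching program into a determinant \cite{Valiant}.

\begin{lemma}\label{lem:closing}
Let the program \eqref{eq:program} compute $\cW$, and put $n=(k+1)(s+1)h$. In $O(n^2)$ operations one can form $A,B\in\F^{n\times n}$ and a block shift $S$ such that $\cL(X)=AXB+X-SXS^T$ has the following properties.
\begin{enumerate}
\item[(i)] $\det\cL=\det(I-\cW)$.
\item[(ii)] For every $F\in\F^{h\times h}$, taking the leading $h\times h$ block is a bijection from the solutions of $\cL(X)=\diag(F,0)$ to the solutions of $Y-\cW(Y)=F$.
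\item[(iii)] If $\beta\ge2$ bounds the entries of all $A_e,B_e$, the norms of all transfer maps, and $\|(I-\cW)^{-1}\|$, then $\|\cL\|$ and $\|\cL^{-1}\|$ are at most $(n\beta)^{O(1)}$.
\end{enumerate}
The nonzero blocks of $A$ are $-I$ and the $-A_e$. Those of $B$ are $I$ and the $B_e$.
\end{lemma}
\begin{proof}
Add a term $e=0$ with $u(0)=s$, $v(0)=0$ and $A_0=B_0=I$. Let $E_{uv}$, $0\le u,v\le s$, be the matrix units of order $s+1$, and put
\[
\hat A_e=E_{v(e)u(e)}\otimes A_e,\qquad \hat B_e=E_{u(e)v(e)}\otimes B_e,\qquad
\mathcal K(Y)=Y-\sum_{e=0}^k\hat A_eY\hat B_e .
\]
The map $\mathcal K$ is the identity on the off-diagonal blocks of $Y$. On the diagonal blocks,
\[
\mathcal K(Y)_{00}=Y_{00}-Y_{ss},\qquad
\mathcal K(Y)_{vv}=Y_{vv}-\sum_{e:\ v(e)=v}A_eY_{u(e)u(e)}B_e\quad(v\ge1).
\]
Take the entries of $Y_{00}$ as the first group of coordinates. Then $\mathcal K_{22}$ is unit triangular, and the nonzero blocks of its inverse are transfer maps and identities. Eliminating the second group gives $Y_{ss}=\cW(Y_{00})$. Hence $\mathcal K$ extends $I-\cW$.

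Now partition $X$ into blocks $X_{ef}$, $0\le e,f\le k$, of order $(s+1)h$, and let $S$ be the block shift for this partition. Let $A$ have first block row $-(\hat A_0,\dots,\hat A_k)$, let $B$ have first block column $(\hat B_0;\dots;\hat B_k)$, and let their other blocks be zero. Reading blocks with a negative index as zero, we have
\[
\cL(X)_{00}=X_{00}-\sum_{e,f}\hat A_eX_{ef}\hat B_f,\qquad
\cL(X)_{ef}=X_{ef}-X_{e-1,f-1}\quad\bigl((e,f)\ne(0,0)\bigr).
\]
Take the entries of $X_{00}$ as the first group. Then $\cL_{22}$ is the identity minus a partial permutation whose $(k+1)$st power vanishes. So $\det\cL_{22}=1$ and $\|\cL_{22}^{-1}\|\le k+1$. Eliminating the second group gives $X=I_{k+1}\otimes X_{00}$, and then $\cL(X)_{00}=\mathcal K(X_{00})$. Hence $\cL$ extends $\mathcal K$.

Two applications of the facts in Section~\ref{sec:model} prove (i)--(iii).
\end{proof}

We can now prove that \eqref{eq:three} is universal for sparse systems.

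\begin{theorem}\label{thm:universal}
For every integer $z\ge2$ there are an order $n\le\sqrt z\,2^{O(\sqrt{\log z})}$, a $0/1$ matrix $B$ and a block shift $S$ of order $n$, and a list of $z$ matrix positions with the following property. Given $M\in\F^{N\times N}$ with $N+\nnz(M)\le z$, one can construct $A\in\F^{n\times n}$, together with $B$ and $S$, deterministically in $O(n^2)$ operations so that $\cL(X)=AXB+X-SXS^T$ satisfies:
\begin{enumerate}
\item[(i)] $\det\cL=\det M$.
\item[(ii)] Let $f\in\F^N$, and let $C$ hold $f$ in the first $N$ listed positions and zeros elsewhere. Reading these positions is a bijection from the solutions of $\cL(X)=C$ to the solutions of $Mx=f$.
\item[(iii)] If $\F=\R$, $\max|M_{ij}|\le\Lambda$ and $\|M^{-1}\|_2\le\Lambda$, then $\|A\|_2$, $\|\cL\|$ and $\|\cL^{-1}\|$ are at most $(z\Lambda)^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose the least $r$ for which $m^2\ge2z$ in \eqref{eq:parameters}. Then $r=O(\sqrt{\log z})$ and $m\le2^{2r}\sqrt{2z}$. Put $d=2r^2$, so that $2^d=m^2$. The matrix $W=\diag(I_N-M,0)$ of order $m^2$ has at most $z\le2^{d-1}$ nonzero entries. Factor it by Lemma~\ref{lem:routing}.

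Identify $\F^{m^2}$ with $\F^{m\times m}$ by stacking columns. Each bit of an index belongs either to the row index or to the column index. A stage therefore has the form
\[
\overline X\longmapsto D_0\circ\overline X+D_1\circ(P_1\overline XP_2),
\]
where the permutation matrices $P_1,P_2$ depend only on the bit. By Lemma~\ref{lem:hadamard}, it is computed on $h\times h$ matrices by two parallel chains followed by a sum, in $4r+8$ steps of at most $b$ terms each. Concatenating the stages gives a program with $s=O(r^3)$ and $k=O(br^3)$. The map $\cW$ that it computes applies $W$ to $\vect(\overline X)$ and sets all other entries to zero. Thus $I-\cW$ acts as $M$ on the first $N$ entries of $\vect(\overline X)$ and as the identity on all other entries. We list the first $z$ positions of $\vect(\overline X)$.

Apply Lemma~\ref{lem:closing}. This proves (i) and (ii), with
\[
n=(k+1)(s+1)h=O(r^72^{4r}m)\le\sqrt z\,2^{O(\sqrt{\log z})}.
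\]
The layout of the program and its right coefficients depend only on $r$, and hence so do $B$ and $S$. Factoring $W$ and writing down the program take $O(n^2)$ operations.

For (iii), the entries of $W$ are bounded by $\mu=\Lambda+1$. Each matrix $H_D$ then has norm at most $m\mu$, so a transfer map within one stage has norm at most $2m\mu$. Any other transfer map is a composition of a transfer map within one stage, a product of consecutive complete stages, and another transfer map within one stage. By Lemma~\ref{lem:routing}, its norm is at most $(2m\mu)^2m^2\mu$. Finally $\|(I-\cW)^{-1}\|\le\Lambda$, and Lemma~\ref{lem:closing}(iii) applies.
\end{proof}

\begin{remark}
Let $c\ge2$. An exact method that solves nonsingular equations \eqref{eq:three} over $\F$ in $O(n^c)$ operations solves all nonsingular sparse systems over $\F$ in $z^{c/2+o(1)}$ operations. The same holds for determinants. Taking $f=0$ shows that $\cL$ and $M$ have equal nullity. Under the conjecture of \cite{BV}, the rank of a sum of three real Kronecker products therefore cannot be computed in $O(n^{4-\varepsilon})$ operations for any $\varepsilon>0$.
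\end{remark}

\begin{remark}
A right-hand side of low rank does not help. If we first replace $Mx=f$ by the system $Mx-\xi f=0$, $\xi=1$, then $C$ has a single nonzero entry.
\end{remark}

\section{The equivalence of block projections and three-term equations}\label{sec:hard}
We return to real matrices and consider four problems, each of the form \eqref{eq:general}.
\begin{itemize}
\item[(E)] Solve a nonsingular equation \eqref{eq:three}, where $S$ is a block shift.
\item[(T)] Minimize $\|AXB-C\|_F^2+\|LX\|_F^2+\|XL\|_F^2$, where $L$ is positive diagonal.
\item[(P$_\Theta$)] Given partitions $(I_a)$ and $(J_c)$ of the rows and columns of $C$, solve \eqref{eq:proj} for $\Omega=\bigcup_{\Theta_{ac}=1}I_a\times J_c$. Here the \emph{block pattern} $\Theta$ is a fixed $0/1$ matrix, and $\cM(X)=\Omega\circ(AXB)$.
\item[(W$_q$)] Compute \eqref{eq:general} for $\cM(X)=D\circ\sum_{j=1}^qA_jXB_j$, where $q$ is fixed and the weight matrix $D$ is arbitrary.
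\end{itemize}
In particular, (P$_{\Theta_3}$) is the GRBK step taken with three rectangles at once.

\subsection{From three-term equations to Tikhonov regularization}
Equation \eqref{eq:three} has no symmetry, whereas (T) is a positive definite problem. We pass from one to the other by grading the coefficients in powers of a small parameter.

\begin{lemma}\label{lem:tikhonov}
Let $\cL(Y)=\sum_{j=1}^3A_jYB_j=C$ be a nonsingular $\Lambda$-bounded equation with $n\times n$ coefficients and solution $Y_*$. In $O(n^2)$ operations one can form moderate matrices $\tilde A\in\R^{5n\times4n}$, $\tilde B\in\R^{4n\times2n}$, $\tilde C\in\R^{5n\times2n}$, a moderate diagonal matrix $L$ with diagonal entries at least one, and $\eta>0$ with $1/\eta$ moderate, such that
\[
\rho(Z)=\bigl(\|\tilde AZ\tilde B-\tilde C\|_F^2+\|LZ\|_F^2+\|ZL\|_F^2\bigr)^{1/2}
\]
has the following properties.
\begin{enumerate}
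\item[(i)] $\rho(Z_*)\le\eta$ for some moderate $Z_*$.
\item[(ii)] If $\rho(Z)\le3\eta$, then a known multiple of the leading $n\times n$ block of $Z$ is within $1/\Lambda$ of $Y_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put
\begin{gather*}
\mathbf A=(A_1,\ A_2,\ A_3,\ -A_1-A_2-A_3),\qquad \mathbf B=(B_1;B_2;B_3;0),\\
\mathbf E=(I_n;I_n;I_n;I_n),\qquad \Delta=I_{4n}-\tfrac14\mathbf E\mathbf E^T .
\end{gather*}
For $0<t\le1$, let $T=\diag(t^{-1},t^{-2},t^{-3},t^{-4})\otimes I_n$. For $X\in\R^{4n\times4n}$, define the triple
\[
\mathcal R(X)=\left(
\begin{pmatrix}\Delta X\mathbf E&t\,\Delta X\mathbf B\\ t^{-1}\mathbf AX\mathbf E&\mathbf AX\mathbf B\end{pmatrix},\quad
t\,TXT^{-1},\quad t\,T^{-1}XT\right),
\]
with the Euclidean norm on all its entries. Let $\tilde C=\diag(0_{4n\times n},C)$.

The matrix $X_*=I_4\otimes Y_*$ commutes with $T$ and satisfies $X_*\mathbf E=\mathbf EY_*$ and $\mathbf AX_*\mathbf B=C$. Since $\Delta\mathbf E=0$ and $\mathbf A\mathbf E=0$, we obtain
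\begin{equation}\label{eq:planted}
\|\mathcal R(X_*)-(\tilde C,0,0)\|\le t\,(\|\mathbf B\|_2+2)\,\|X_*\|_F .
\end{equation}

Next suppose that $\|\mathcal R(X)\|\le1$. The $(a,c)$ blocks of the second and third components are $t^{1-a+c}X_{ac}$ and $t^{1+a-c}X_{ac}$. For $a\ne c$, one of these two weights is at least one. Hence $\|X-X_d\|_F\le1$, where $X_d$ is the block diagonal part of $X$. Let $Y$ be the mean of the four diagonal blocks. Using $\|\Delta\|_2=1$ and $\|\mathbf E\|_2=2$, we get
\[
\|X_d-I_4\otimes Y\|_F=\|\Delta X_d\mathbf E\|_F\le\|\Delta X\mathbf E\|_F+2\le3 .
\]
So $\|X-I_4\otimes Y\|_F\le4$, and
\[
\|\cL(Y)\|_F=\|\mathbf A(I_4\otimes Y)\mathbf B\|_F\le1+4\|\mathbf A\|_2\|\mathbf B\|_2 .
\]
Therefore $\|X\|_F\le4+2\Lambda(1+4\|\mathbf A\|_2\|\mathbf B\|_2)$. Together with \eqref{eq:planted}, this gives a moderate $\gamma\ge1$, independent of $t$, such that
\begin{equation}\label{eq:gamma}
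\|X\|_F\le\gamma\|\mathcal R(X)\|\quad\text{for all }X,\qquad
\|\mathcal R(X_*)-(\tilde C,0,0)\|\le\gamma t .
\end{equation}

Choose $t=1/(4\gamma^2\Lambda)$ and $\eta=\gamma t$, and put
\[
\tilde A=(\Delta;\ t^{-1}\mathbf A)\,T,\qquad \tilde B=T\,(\mathbf E,\ t\mathbf B),\qquad L=tT^2 .
\]
Then $\mathcal R(TZT)=(\tilde AZ\tilde B,\ LZ,\ ZL)$, so (i) holds with $Z_*=T^{-1}X_*T^{-1}$. If $\rho(Z)\le3\eta$, then \eqref{eq:gamma} gives $\|TZT-X_*\|_F\le4\gamma\eta=1/\Lambda$. The leading block of $TZT$ is $t^{-2}Z_{11}$, which proves (ii). Forming the data requires only additions and diagonal scalings.
\end{proof}

\subsection{From Tikhonov regularization to the four patterns}

\begin{lemma}\label{lem:four}
Let $\Theta$ be one of the patterns \eqref{eq:patterns}. A nonsingular $\Lambda$-bounded three-term equation of order $n$ can be solved with $O(n^2)$ operations and one call to a solver for {\rm(P$_\Theta$)}. The instance in this call has order $O(n)$ and is $(n\Lambda)^{O(1)}$-bounded.
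\end{lemma}
\begin{proof}
Let $G,H$ be nonsingular, and let $\mathcal S$ be the space of matrices $GWH$ with $W$ supported on an index set $\Omega$. Then
\[
\mathcal S=\{X:\ \Omega^c\circ(G^{-1}XH^{-1})=0\},\qquad
\mathcal S^\perp=\{X:\ \Omega\circ(G^TXH^T)=0\}.
\]
So the orthogonal projection of a matrix $X_0$ onto $\mathcal S$ is obtained from one homogeneous instance of \eqref{eq:proj}, either with the set $\Omega^c$ or with the set $\Omega$. In each case the constraint map is an invertible map followed by a selection of coordinates. Its least nonzero singular value is at least that of the invertible map. Both instances are therefore $(n\Lambda)^{O(1)}$-bounded if $X_0$, $G^{\pm1}$ and $H^{\pm1}$ are moderate. The complements of $\Theta_4$ and $\Theta_3$ are $\Theta_5$ and $\Theta_6$. Thus it suffices to solve the equation by projecting onto $\mathcal S$, once with $W$ of block pattern $\Theta_4$ and once with $W$ of block pattern $\Theta_3$.

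Take the data of Lemma~\ref{lem:tikhonov}. For $0<\delta\le1$, put
\[
G=\begin{pmatrix}I_{4n}&0&\delta^{-1}I\\0&I_{5n}&\tilde A\\0&0&\delta L\end{pmatrix},\quad
W=\begin{pmatrix}W_{11}&W_{12}&0\\W_{21}&0&0\\0&0&Z\end{pmatrix},\quad
H=\begin{pmatrix}I_{4n}&0&0\\0&I_{2n}&0\\\delta^{-1}I&\tilde B&\delta L\end{pmatrix}.
\]
Here $W$ is the general matrix of block pattern $\Theta_4$, and
\begin{equation}\label{eq:GWH}
GWH=\begin{pmatrix}
W_{11}+\delta^{-2}Z&W_{12}+\delta^{-1}Z\tilde B&ZL\\
W_{21}+\delta^{-1}\tilde AZ&\tilde AZ\tilde B&\delta\tilde AZL\\
LZ&\delta LZ\tilde B&\delta^2LZL
\end{pmatrix}.
\end{equation}
Let $X_0=\diag(0,\tilde C,0)$. The three antidiagonal blocks show that
\begin{equation}\label{eq:antidiagonal}
\|GWH-X_0\|_F\ge\rho(Z).
\end{equation}
For $Z=Z_*$, choose $W_{11},W_{12},W_{21}$ to cancel the three blocks above the antidiagonal. The blocks below it have norm at most $\delta$ times a moderate number that is independent of $\delta$. Hence we can choose $\delta$, with $1/\delta$ moderate, so that the distance from $X_0$ to $\mathcal S$ is at most $2\eta$.

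By \eqref{eq:antidiagonal}, the projection of $X_0$ onto $\mathcal S$ has the form \eqref{eq:GWH} with $\rho(Z)\le2\eta$. We recover $Z$ by multiplying its $(3,1)$ block by $L^{-1}$. The Lipschitz constant of $\rho$ is moderate and $\|L^{-1}\|_2\le1$. So a projection computed to a suitable accuracy $(n\Lambda)^{-O(1)}$ still gives $\rho(Z)\le3\eta$, and Lemma~\ref{lem:tikhonov}(ii) yields the solution.

For $\Theta_3$, keep $G$ and put
\[
W'=\diag\bigl((W_{11},W_{12}),\ W_{21},\ Z\bigr),\qquad
H'=\begin{pmatrix}I_{4n}&0&0&0\\0&I_{2n}&0&0\\I_{4n}&0&0&\delta^2I_{4n}\\\delta^{-1}I&\tilde B&\delta L&0\end{pmatrix}.
\]
Then $GW'H'$ is the matrix \eqref{eq:GWH} with the additional block column $(0;\ \delta^2W_{21};\ 0)$. Append a zero block column to $X_0$. Inequality \eqref{eq:antidiagonal} still holds. For the choice made above, the new block equals $-\delta\tilde AZ_*$, so the same argument applies.

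Finally, each of $G,H,H'$ becomes, after a permutation of block rows, a block triangular $2\times2$ matrix whose two diagonal blocks are diagonal matrices with moderate inverses. Their inverses are therefore moderate and can be formed in $O(n^2)$ operations.
\end{proof}

\subsection{The common exponent}
Let $\tau$ be the exponent of problem (E).

\begin{theorem}\label{thm:equiv}
The following problems all have exponent $\tau$:
\begin{enumerate}
\item[(a)] {\rm(P$_\Theta$)}, for every fixed $\Theta$ that contains one of the patterns \eqref{eq:patterns};
\item[(b)] the projection \eqref{eq:proj} with an arbitrary set $\Omega$ as part of the input;
\item[(c)] the Tikhonov problem {\rm(T)};
\item[(d)] the nonsingular equation \eqref{eq:multi}, for every fixed $q\ge3$;
\item[(e)] {\rm(W$_q$)}, for every fixed $q\ge1$.
\end{enumerate}
Moreover,
\[
2\sigma\le\tau\le\min\{\omega\sigma,\ 2+\omega\}.
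\]
\end{theorem}
\begin{proof}
All these problems have exponent at least two, because of the size of the output. A reduction whose cost is quadratic in the order of the new instance therefore does not affect the exponent.

\emph{The exponents are at least $\tau$.} For (a), apply Lemma~\ref{lem:four}, and give the remaining blocks of the two partitions zero rows of $A$ and zero columns of $B$. For (c), apply Lemma~\ref{lem:tikhonov}. The map $Z\mapsto(\tilde AZ\tilde B,LZ,ZL)$ has moderate norm and least singular value at least one, and a sufficiently accurate approximation of the minimizer has $\rho(Z)\le3\eta$. Problem (d) includes (E), and (b) and (e) include (P$_{\Theta_3}$).

\emph{The exponents are at most $\tau$.} Each problem is a special case of some (W$_q$). For (c), we place $AXB$, $LX$ and $XL$ in three diagonal blocks. It remains to reduce (W$_q$) to (E). Pad all matrices with zeros to order $n$, and define
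\[
\mathcal N(X,Y)=\bigl(\delta X+\cM^T(Y),\ \cM(X)-\delta Y\bigr),\qquad
\text{where }\ \cM^T(Y)=\sum_{j=1}^qA_j^T(D\circ Y)B_j^T .
\]
The map $\mathcal N$ is symmetric, and its square is the direct sum of $\delta^2I+\cM^T\cM$ and $\delta^2I+\cM\cM^T$. Hence $\|\mathcal N^{-1}\|\le1/\delta$. The solution of $\mathcal N(X,Y)=(\delta X_0,C)$ has
\[
X=X_0+(\delta^2I+\cM^T\cM)^{-1}\cM^T\bigl(C-\cM(X_0)\bigr).
\]
For every singular value $\lambda\ge1/\Lambda$ of $\cM$ we have $0\le\lambda^{-1}-\lambda/(\lambda^2+\delta^2)\le\delta^2\Lambda^3$. Thus $X$ differs from \eqref{eq:general} by at most $\delta^2\Lambda^3\|C-\cM(X_0)\|_F$. This is at most $1/(2\Lambda)$ for some $\delta\le1$ with $1/\delta$ moderate.

Choose the least $r$ with $m\ge2n$ in \eqref{eq:parameters}, and store $X,Y$ as the first two diagonal blocks of an $h\times h$ matrix. Let $\cW$ act as $I-\mathcal N$ on these blocks and as zero on all other entries. Extracting or moving a block is one term. So $\cW$ is computed by a program made of $O(q)$ single steps and two chains from Lemma~\ref{lem:hadamard}. This program has $O(br)$ terms. Its transfer maps are moderate, since it consists of a bounded number of pieces with moderate transfer maps. Lemma~\ref{lem:closing} turns $\mathcal N(X,Y)=(\delta X_0,C)$ into an $(n\Lambda)^{O(1)}$-bounded instance of (E), of order $O(b^2r^2h)=n^{1+o(1)}$.

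\emph{The bounds on $\tau$.} Theorem~\ref{thm:universal} gives $\sigma\le\tau/2$. In exact arithmetic, conjugate gradients on the normal equations solve (E) in at most $n^2$ iterations, each of which uses a bounded number of matrix products. Hence $\tau\le2+\omega$.

To prove $\tau\le\omega\sigma$, fix $\varepsilon>0$ and apply recursively a fixed bilinear matrix multiplication algorithm of exponent less than $\omega+\varepsilon$. With $A$ and $B$ held fixed, this computes $\cL(X)=AXB+X-SXS^T$ by a linear circuit with $O(n^{\omega+\varepsilon})$ gates, bounded fan-in and depth $O(\log n)$. Its coefficients are bounded by constants except in two layers. There they are moderate linear forms in the entries of $A$ or $B$, computable in $O(n^{\omega+\varepsilon})$ operations. At most $n^{O(1)}$ paths end at any gate, and the product of the coefficients along each path is moderate.

Introduce an unknown and a defining equation for every gate, and require the outputs to equal $C$. The matrix $K$ of this system has $O(n^{\omega+\varepsilon})$ nonzero entries and extends $\cL$. Its block $K_{22}$ is unit triangular. The entries of $K_{22}^{-1}$ are sums of products along paths, so they are moderate. By \eqref{eq:schur}, $K^{-1}$ is moderate. Hence $\tau\le(\omega+\varepsilon)\sigma$, and we let $\varepsilon\to0$.
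\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\Theta$ be a fixed block pattern. If $\Theta$ contains none of the patterns \eqref{eq:patterns}, then {\rm(P$_\Theta$)} is solved in $O(n^3)$ operations, with SVDs counted at cubic cost. Otherwise {\rm(P$_\Theta$)} has exponent $\tau\ge2\sigma$, which is at least $4$ if $\sigma=2$.
\end{corollary}
\begin{proof}
The matrix of $\Omega$ is obtained from $\Theta$ by repeating rows and columns. Each pattern in \eqref{eq:patterns} has distinct rows and distinct columns, so $\Omega$ contains it only if $\Theta$ does. Apply Theorems~\ref{thm:easy} and~\ref{thm:equiv}.
\end{proof}

\begin{remark}
A cubic solver for any problem in Theorem~\ref{thm:equiv} would give $\sigma\le3/2$. If $\omega=2$, then $\tau=2\sigma$. In that case three-term equations of order $n$ have, up to factors $n^{o(1)}$, the same complexity as unstructured sparse systems of size $n^2$. The reductions use only arithmetic and index operations, so they remain valid if both sides may call an SVD at cubic cost.
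\end{remark}

\begin{remark}
The coefficient matrices in Lemma~\ref{lem:four} are square and nonsingular, so the whole equation \eqref{eq:axb} is solved in cubic time for any right-hand side. If $\sigma=2$, projecting onto three of its blocks is thus polynomially harder than solving all of it. The location of this boundary was suggested to us by operator theory. Pairs of orthogonal projections are classified by their canonical angles, whereas triples are wild even when two of them are mutually orthogonal \cite{KS}. That result concerns classification and gives no bound on running time.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
The rectangles used by the GRBK method belong to a larger family of blocks with cubic projection cost, namely those that avoid four $3\times3$ patterns. Every other fixed block pattern has the same exponent as an arbitrary set of equations, a general multiterm equation, and Tikhonov regularization with two penalties. This exponent is at least twice that of sparse linear systems. Hence a cubic solver for general three-term equations cannot exist unless the exponent of sparse systems is at most $3/2$.

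These are worst-case results. The hard instances have a coefficient matrix with $n^{2-o(1)}$ nonzero entries, and the reductions may increase condition numbers polynomially. They do not exclude faster methods for well-conditioned equations or for banded coefficients. If $\sigma=2$, the value of $\tau$ in the interval $[4,\,2+\omega]$ remains to be determined.

\end{document}
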